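# SELF-SCALING BFGS ON THE MULTIOBJECTIVE HYPERBOLIC AUGMENTED LAGRANGIAN: A STRONGLY CONVEX COUNTEREXAMPLE AND A REPAIR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic augmented Lagrangian algorithm of Tougma, Kaboré and Somé solves its multiobjective subproblems by BFGS or by self-scaling BFGS, and the reported experiments favor the latter. We show that scaling the matrix of each objective separately can destroy convergence. For any affine constraints in four variables and any penalty parameters, there are two strongly convex objectives with Lipschitz gradients on which the self-scaling solver, started from identity matrices, converges to a nonstationary point of the subproblem. We construct one pair for the exact line search and one for Armijo backtracking; neither is claimed to be twice differentiable. We then replace the separate scaling factors by their geometric mean. This method converges to a Pareto optimal point of every strictly convex subproblem with Lipschitz gradients and a bounded level set.

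2020 *Mathematics Subject Classification.* 90C29, 90C53, 65K05.

*Key words and phrases.* Self-scaling BFGS, hyperbolic penalty, Pareto stationary point, global convergence.

## 1. INTRODUCTION

A multiobjective quasi-Newton method keeps one Hessian approximation for each objective and minimizes the largest of the resulting quadratic models [11, 15]. Its update formulas are usually taken from scalar optimization and applied to each matrix separately. The scalar convergence proofs need not carry over, because a matrix is now updated along steps that another objective may have chosen.

In 1974, Oren and Luenberger [10] proposed rescaling the matrix before every update. Powell [12] proved global convergence of scalar BFGS on convex functions. Nocedal and Yuan [9] did the same for self-scaling BFGS (SS-BFGS), and Al-Baali [1] treated restricted scaling factors. Morovati, Basirzadeh and Pourkarimi [8] brought SS-BFGS to multiobjective problems. For unscaled multiobjective BFGS, Prudente and Souza proved convergence on strongly convex problems [13] and, after a modification, on nonconvex ones [14].

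In 2024, Tougma, Kaboré and Somé [17] built a multiobjective augmented Lagrangian from the hyperbolic penalty of Xavier [18]. They tested both updates as inner solvers and found SS-BFGS superior. Their guarantee for the inner solver [17, Proposition 5.3] assumes that the matrices stay bounded. This leaves a natural question: *does the preferred solver converge without that assumption, at least on strongly convex subproblems?*

The results of [9] and [13] suggest that it does. We show that it does not. The contributions are:

- a counterexample with two strongly convex objectives with Lipschitz gradients, four variables and identity initial matrices, for the exact and for the Armijo line search (Theorem 4.1);
- its realization as a hyperbolic subproblem, for arbitrary affine constraints in $\mathbb R^4$ (Corollary 4.4);
- a common scaling factor that agrees with SS-BFGS for one objective and converges for any number of strictly convex objectives with Lipschitz gradients and a bounded level set (Theorem 5.2).

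Theorem 5.2 also covers unscaled BFGS. Within one class of functions, the failure therefore requires both self-scaling and a second objective.

Earlier counterexamples concern BFGS on nonconvex functions [3, 7], nonsmooth functions [2, 19], or the DFP update [5]. We know of none for the method and class considered here. As in [3, 7], we construct the iterates first and the functions afterwards.

Section 2 gives preliminaries, and Section 3 describes the solver. Section 4 contains the counterexample and Section 5 the repair. Section 6 concludes.

## 2. PRELIMINARIES

Consider the minimization of $F=(f_1,\dots,f_q)$ on $\mathbb R^n$ subject to $g_i(x)\le0$, $i=1,\dots,p$. For $\delta_i\ge0$ and $\tau,\mu>0$, the subproblem of [17] is to minimize $\Phi=(\phi_1,\dots,\phi_q)$, where

$$\phi_j=f_j+\mathcal P,\qquad \mathcal P=\frac12\sum_{i=1}^p\delta_i[g_i]_+^2+\tau\sum_{i=1}^p\Big(g_i+\sqrt{g_i^2+\mu^2}\Big).\tag{2.1}$$

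For affine constraints, $\mathcal P$ is convex with a Lipschitz gradient. Its Hessian can jump across the constraint boundaries, so Lipschitz continuity of the gradient is the natural regularity for (2.1).

**Definition 2.1** (see [4]). Let $\chi(x)$ be the distance from $0$ to the convex hull of $\nabla\phi_1(x),\dots,\nabla\phi_q(x)$. The point $x$ is *Pareto stationary* if $\chi(x)=0$. It is *Pareto optimal* if no $z$ satisfies $\Phi(z)\le\Phi(x)$ and $\Phi(z)\ne\Phi(x)$.

The following lemma turns a sequence of points and gradients into a function. Its proof is the conjugation argument of Taylor, Hendrickx and Glineur [16].

**Lemma 2.2.** *Let $x^k,u^k\in\mathbb R^n$, and put $s^k=x^{k+1}-x^k$ and $y^k=u^{k+1}-u^k$. For a finite interval $J$ of indices, define*

$$\Sigma^+(J)=\frac12\sum_{i\in J}(y^i)^\top s^i+\sum_{i,l\in J,\ i<l}(y^i)^\top s^l,$$

*and define $\Sigma^-(J)$ in the same way with $i>l$. Suppose that $\sum_k\|s^k\|<\infty$ and that, for some $c,C>0$ and all $k$ and $J$,*

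$$\|y^k\|\le C\|s^k\|,\qquad \Sigma^\pm(J)\ge c\Big(\sum_{i\in J}\|s^i\|\Big)^2.\tag{2.2}$$

*Then some strongly convex $\phi$ with Lipschitz gradient satisfies*

$$\nabla\phi(x^k)=u^k,\qquad \phi(x^{k+1})-\phi(x^k)=\tfrac12(u^k+u^{k+1})^\top s^k.\tag{2.3}$$

*Proof.* Define numbers $\phi^k$ by $\phi^0=0$ and the increments in (2.3). For $k<l$ and $J=\{k,\dots,l-1\}$,

$$\phi^l-\phi^k-(u^k)^\top(x^l-x^k)=\Sigma^+(J),\qquad \phi^k-\phi^l-(u^l)^\top(x^k-x^l)=\Sigma^-(J).$$

Put $\psi^k=\phi^k-\frac c2\|x^k\|^2$, $z^k=u^k-cx^k$ and $M=(C+c)^2/c$. By (2.2), for all $k,l$,

$$\psi^k-\psi^l-(z^l)^\top(x^k-x^l)\ge\frac1{2M}\|z^k-z^l\|^2.$$

The function

$$h(z)=\sup_k\Big\{z^\top x^k-\psi^k+\frac1{2M}\|z-z^k\|^2\Big\}$$

is finite and $1/M$-strongly convex. At $z=z^l$ the supremum is attained at $k=l$, so $x^l\in\partial h(z^l)$. Hence the conjugate $h^*$ has an $M$-Lipschitz gradient, with $\nabla h^*(x^l)=z^l$ and $h^*(x^l)=\psi^l$. Take $\phi=h^*+\frac c2\|\cdot\|^2$. $\square$

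## 3. THE SELF-SCALING BFGS METHOD FOR THE SUBPROBLEM

**3.1. Principle.** Given positive definite matrices $B_j$, the direction $d$ at $x$ solves the problem used in [17],

$$\theta=\min_{\|d\|\le1}\ \max_j\Big\{\nabla\phi_j(x)^\top d+\tfrac12d^\top B_jd\Big\}.\tag{3.1}$$

Write $D(x,d)=\max_j\nabla\phi_j(x)^\top d$, so that $D(x,d)\le\theta\le0$. Fix $\beta\in(0,1)$, $c_1\in(0,\frac12]$ and $c_2\in(c_1,1)$. We consider three rules for the step size $\alpha>0$.

- **(A) Armijo.** Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\phi_j(x+\alpha d)\le\phi_j(x)+c_1\alpha\theta$ for all $j$.
- **(W) Wolfe** [6]. Require $\phi_j(x+\alpha d)\le\phi_j(x)+c_1\alpha D(x,d)$ for all $j$, and $D(x+\alpha d,d)\ge c_2D(x,d)$.
- **(E) Exact.** Require $D(x+\alpha d,d)=0$. For strictly convex components, this equation has at most one solution.

With $s=\alpha d$ and $y_j=\nabla\phi_j(x+s)-\nabla\phi_j(x)$, the update is

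$$B_j^+=\gamma_j\Big(B_j-\frac{B_jss^\top B_j}{s^\top B_js}\Big)+\frac{y_jy_j^\top}{s^\top y_j}.\tag{3.2}$$

BFGS uses $\gamma_j=1$, and SS-BFGS uses $\gamma_j=s^\top y_j/s^\top B_js$.

**3.2. Algorithm.**

> **Algorithm 1.** Start from $x^0$ and $B_1^0=\dots=B_q^0=I$. For $k=0,1,\dots$:
> 1. Solve (3.1) at $x^k$, obtaining $d^k$ and $\theta^k$. Stop if $\theta^k=0$.
> 2. Choose $\alpha^k$ by the selected rule and set $x^{k+1}=x^k+\alpha^kd^k$.
> 3. Update every matrix by (3.2).

It helps to separate the shape of a matrix from its size. Write $H=B^{-1}$, $\hat B=B/(\det B)^{1/n}$ and $\hat H=\hat B^{-1}$.

**Lemma 3.1.** *Let $s^\top y>0$, $\rho=s^\top\hat Bs$ and $V=I-sy^\top/s^\top y$. The SS-BFGS update satisfies*

$$\hat B^+=\hat B-\frac{\hat Bss^\top\hat B}{\rho}+\rho\frac{yy^\top}{(s^\top y)^2},\qquad \hat H^+=V\hat HV^\top+\frac{ss^\top}{\rho},\qquad B^+=\frac{s^\top y}{\rho}\hat B^+.\tag{3.3}$$

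*In particular, $\hat B^+$ depends only on $\hat B$ and the directions of $s$ and $y$.*

*Proof.* Formula (3.2) is the BFGS update of $\gamma B$. Therefore

$$\det B^+=\gamma^{n-1}\frac{s^\top y}{s^\top Bs}\det B.\tag{3.4}$$

For SS-BFGS this equals $\gamma^n\det B$. Normalizing (3.2) and the usual inverse BFGS formula gives (3.3). $\square$

**Lemma 3.2.** *Let $q=2$, and call the objectives $L$ and $F$, with gradients $u_L,u_F$ at $x$. Suppose that $d=-H_Lu_L$ has norm at most $1$ and*

$$u_F^\top d+\tfrac12d^\top B_Fd\le u_L^\top d.\tag{3.5}$$

*Then $d$ solves (3.1), and $D(x,d)=u_L^\top d=2\theta$.*

*Proof.* The vector $d$ minimizes the model of $L$, with value $\frac12u_L^\top d\le0$. By (3.5), the model of $F$ is no larger there, and $u_F^\top d\le u_L^\top d$. $\square$

In this situation we call $L$ the *leader* and $F$ the *follower*.

## 4. CONVERGENCE ANALYSIS

**Theorem 4.1** (Failure). *For each of the rules (A) and (E), there are strongly convex $\phi_1,\phi_2:\mathbb R^4\to\mathbb R$ with Lipschitz gradients such that Algorithm 1 with SS-BFGS, started at $x^0=0$, has the following properties.*

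1. *The iterates have finite total length. At their limit, $\nabla\phi_1$ and $\nabla\phi_2$ are nonzero and orthogonal. Moreover, $\inf_k\chi(x^k)>0$, although $\theta^k\to0$.*
2. *The constraint $\|d\|\le1$ is never active.*
3. *Under (A), every unit step is accepted. Under (E), every step also satisfies (W).*

The run is divided into rounds, in which the objectives take turns as leader. The leader's matrix is very large along its gradient, so the steps are almost tangent to its level set and become short. Those same steps make the follower's matrix even larger along the follower's gradient. The roles are then exchanged.

**4.1. Rounds and states.** Let $\eta>0$ be sufficiently small. Constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero with $\eta$, uniformly in the round number $r$. Set

$$\kappa_{-1}=\kappa_0=1,\quad \varepsilon_0=\eta^{-9},\qquad \kappa_r=\eta^{-2r-7},\quad\varepsilon_r=\eta^{r+2}\quad(r\ge1).$$

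For $r\ge0$, put

$$\Lambda_r=\frac{\kappa_{r+1}}{\kappa_{r-1}},\qquad G_r=1+2\Lambda_r\varepsilon_r,\qquad \ell_r=\frac{\eta^{r+3}}{\kappa_{r+1}}=\eta^{3r+12}.$$

Thus $\Lambda_0=\eta^{-9}$ and $\Lambda_1=\eta^{-11}$. For $r\ge2$ we have $\Lambda_r=\eta^{-4}$ and $G_r\le3$.

Each round has its own coordinates. Round $0$ uses the original ones, and we pass from one round to the next by

$$x'=(x_3,\ x_4,\ x_1,\ x_1-x_2).\tag{4.1}$$

The new basis is $(e_3,e_4,e_1+e_2,-e_2)$, and a gradient $u$ becomes $(u_3,u_4,u_1+u_2,-u_2)$. This change has determinant $-1$ and order four. It preserves (3.3) and (3.5), and the norms of all rounds are equivalent.

Objective $2$ leads in even rounds and objective $1$ in odd rounds. A round has three *main steps* $s_1,s_2,s_3$. Under (A), each round $r\ge1$ begins with an additional *preliminary step* $s_0$. In this section, subscripts on $s$ and $y$ number the steps of a round. We ignore the constraint $\|d\|\le1$ until the end.

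The following conditions describe the matrix and gradient of each objective at the start of round $r$.

**Leader state $(L_r)$, $r\ge1$.** There are vectors $b=e_3+b_1e_1$ and $w=e_4+w_1e_1$, and a $2\times2$ matrix $N_r$, such that

$$\hat H=(N_r\oplus0)+\kappa_r^{-2}bb^\top+\frac{\kappa_r^2}{\det N_r}ww^\top,\qquad \kappa_r|b_1|,\ \kappa_r|w_1|\le\eta^{r+1},\tag{4.2}$$

$$B\succeq\kappa_r^2\hat B,\qquad u=(-\varepsilon_r,\ 0,\ -G_{r+1},\ \varepsilon_rw_1),\tag{4.3}$$

$$\|N_r-I\|\le\eta^{1/2},\qquad |(N_r)_{12}|\le\eta^r.\tag{4.4}$$

**Follower state $(F_r)$, $r\ge0$.** With $S=\operatorname{diag}(\kappa_{r-1},\kappa_{r-1}^{-1},1,1)$,

$$\|S\hat HS-I\|\le\eta^{1/3},\qquad B\preceq2\hat B,\qquad\|u+G_re_1\|\le\eta\varepsilon_r.$$

We write $N'_r$ for the lower right $2\times2$ block of the follower's $\hat H$.

Initially both matrices equal $I$. The leader's gradient is $-\varepsilon_0e_1$ and the follower's is $-G_0e_1$. Thus $(F_0)$ holds, with $N'_0=I$. Finally, put

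$$a_1=e_1-e_2,\qquad a_2=e_1,\qquad a_3=e_2-e_1,\qquad v=e_1+e_2.$$

**4.2. One round.** We first prescribe the leader's gradients, which determine the steps.

**Lemma 4.2** (Leader). *Let $r=0$, or let $r\ge1$ and assume $(L_r)$. The leader's gradients and the steps along its directions $-Hu$ can be chosen with the following properties.*

**(a)** *The steps are $s_i=h_i\bar s_i$ with $h_i>0$, where $h_1,h_2,h_3=(1+o(1))\varepsilon_r$ and*

$$\bar s_0,\bar s_1=(1,o(1),O(\ell_r),0),\quad \bar s_2=(1,1,\lambda_2,0),\quad\bar s_3=(0,1,\lambda_3,0),\quad\lambda_2,\lambda_3=O(\ell_r).$$

*All step sizes equal $1$, except that of $s_1$ under (E) when $r\ge1$. For $r\ge1$, the first direction of the round has norm $O(\varepsilon_r/\kappa_r^2)$.*

**(b)** *The gradient changes are $y_0=h_0(e_1+o(1))$ and $y_i=\varepsilon_r(a_i+o(1))$ for $i=1,2,3$. The slope $u^\top\bar s_i$ is $-(1+o(1))\varepsilon_r$ before each step. It is negative after the preliminary step and zero after each main step.*

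**(c)** *The leader ends in state $(F_{r+1})$. We have $N'_1=\operatorname{diag}(1,1+O(\eta^2))$. For $r\ge1$, the diagonal of $N'_{r+1}$ is $((N_r)_{22},(N_r)_{11})+O(\eta^r)$, and its off-diagonal entry is $O(\eta^{2r+2})$.*

*Proof.* First let $r\ge1$, and drop the index $r$.

*Reduction to three variables.* Let $E=\{x_4=0\}$. The first two terms of (4.2) form a matrix $H_E$ supported on $E$, and $w^\top u=0$. We fix the fourth entry of every $y_i$ by requiring $w^\top y_i=0$. Then all directions lie in $E$ and $Vw=w$, so (3.3) changes only $H_E$.

On $E$, scale steps to $(x_1,x_2,\kappa x_3)/\varepsilon$ and gradients to $(u_1,u_2,u_3/\kappa)/\varepsilon$. Put $\omega=1/(\kappa\varepsilon)=\eta^{r+5}$, so that $\omega/\kappa=\ell$. In the scaled variables, $H_E=(N\oplus1)+O(\omega)$ and the gradient is $-e_1+O(\omega)$. Also, $H=c\hat H$ with $0<c\le\kappa^{-2}\le\omega$.

*The prescription.* Under (A), take the unit step $s_0$ with gradient change $h_0e_1$ on $E$, followed by three unit steps. Under (E), choose the first step size so that $h_1=\varepsilon$, followed by two unit steps. For each main step, let the restriction of $y_i$ to $E$ be the multiple of $a_i$ that makes the new slope along $s_i$ zero.

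*A reference computation.* Suppose that the $O(\omega)$ terms vanish, that $c\to0$, and that $N=\operatorname{diag}(n_1,n_2)$. The preliminary step leaves $\hat H$ unchanged and makes $H=\hat H/n_1$. Formula (3.3) then gives the following table, with $H=\hat H/n_1$ after every main step.

| $i$ | $s_i$ | $y_i$ | new gradient | new upper left block of $H_E$ |
|---|---|---|---|---|
| 1 | $e_1$ | $a_1$ | $-e_2$ | $n_1e_1e_1^\top+n_2vv^\top$ |
| 2 | $(n_2/n_1)v$ | $a_2$ | $e_1-e_2$ | $n_2vv^\top+n_1e_2e_2^\top$ |
| 3 | $e_2$ | $a_3$ | $0$ | $n_2vv^\top+n_1e_2e_2^\top$ |

The actual computation is a fixed rational function of the scaled data and of $c$. It is regular near the reference data with $N=I$. This includes $c=0$, because the update at the preliminary step depends only on $\bar s_0$ and $y_0/h_0$. By (4.4), the results differ from the table by $O(\eta^r)$.

If only the $O(\omega)$ terms are set to zero, the steps stay in the plane $x_3=0$ for every $N$. Hence the scaled directions have third entry $O(\omega)$ relative to their length. In the unscaled variables this is $O(\ell)$.

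*Exact relations.* After a main step we have $u^\top s_i=0$ and $Hy_i=s_i$, so $y_i^\top s_{i+1}=0$. This gives the stated forms of $\bar s_2$ and $\bar s_3$, and completes (a) and (b).

The final gradient has third entry $-G_{r+1}$ and is orthogonal to $s_3$ and $w$. It is also orthogonal to $s_2$, since $a_3^\top s_2=0$. Its other entries are therefore $O(\ell)=o(\eta\varepsilon_{r+1})$. The table and (4.2) give the two matrix conditions of $(F_{r+1})$ and the diagonal of $N'_{r+1}$.

By (4.1), the off-diagonal entry of $N'_{r+1}$ is $-e_1^\top\hat Ha_3$. Now $H_Ea_3$ is parallel to $s_3$, whose first entry is zero. Only the last term of (4.2) contributes, and it gives $\kappa^2w_1^2/\det N=O(\eta^{2r+2})$.

*Round $0$.* Here the table holds exactly, with $n_1=n_2=1$ and unit steps. We alter only the last gradient change, to $y_3=\varepsilon_0a_3-G_1e_3$. The final gradient is then $-G_1e_3$. With $\sigma=G_1/\varepsilon_0=O(\eta)$,

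$$H=\hat H=vv^\top+e_2e_2^\top+(e_3+\sigma e_2)(e_3+\sigma e_2)^\top+e_4e_4^\top.$$

All assertions follow. $\square$

We now prescribe the follower's gradients along the same steps.

**Lemma 4.3** (Follower). *Assume $(F_r)$ and take the steps of Lemma 4.2. The follower's gradients can be chosen with the following properties.*

**(a)** *Inequality (3.5) holds at every step. The follower's slope at the end of every step is nonpositive.*

**(b)** *The gradient changes are*

$$y_0=h_0e_1,\qquad y_1=\varepsilon_r(-2e_2+o(1)),\qquad y_2=We_1,\qquad y_3=2\varepsilon_ra_3,$$

*where $W=(2+o(1))\Lambda_r\varepsilon_r$ and $y_1^\top\bar s_1=(2+o(1))\varepsilon_r/\Lambda_r$.*

**(c)** *The follower ends with (4.2) and (4.3) for round $r+1$, and $N_{r+1}=N'_r+O(\eta^{r+3})$.*

*Proof.* Write $\kappa=\kappa_{r-1}$ and $K=\kappa_{r+1}$, and drop the index $r$ from $\varepsilon,\Lambda,\ell$. Let $\pi$ be the projection onto the last two coordinates. Put $V_i=I-s_iy_i^\top/s_i^\top y_i$, and let $\rho_i=\bar s_i^\top\hat B\bar s_i$, evaluated just before step $i$.

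*Preliminary step.* Take $y_0=h_0e_1$. Since $S\bar s_0/\kappa=e_1+o(1)$, the update preserves the estimate $S\hat HS=I+o(1)$. Since $\pi V_0=\pi+O(\ell)$ and $\|\hat H^{1/2}\|=O(\kappa)$, it changes the lower right block by $O(\kappa\ell)$. Afterwards $B=\hat B/\rho_0$ has norm $O(1)$.

For the directions $d$ that produce $s_0$ and $s_1$, we thus have $\|B\|\|d\|=O(\varepsilon)$. For the first direction of a round $r\ge1$, this follows from $\|B\|=O(\kappa^2)$ and Lemma 4.2(a). We also have $u^\top d=-(1+o(1))G_r\|d\|$ and $G_r\ge2\Lambda\varepsilon$. Hence (3.5) holds for these directions.

*The prescription.* Let $u^*$ be the gradient required by (4.3) for round $r+1$, with $w=-\bar s_3$. In the present coordinates, $u^*=-G_{r+2}e_1+o(\varepsilon)$ and $(u^*)^\top\bar s_3=0$. The gradients after the three main steps will be

$$u^*-2\varepsilon a_3-We_1,\qquad u^*-2\varepsilon a_3,\qquad u^*.\tag{4.5}$$

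*First main step.* By choosing $W$, we can give $\vartheta=y_1^\top\bar s_1$ any positive value. The difference $y_1^\top(\bar s_2-\bar s_1)=-(2+o(1))\varepsilon$ does not depend on $W$. By (3.3),

$$\rho_2=\rho'+\rho_1\Big(1-\frac{(2+o(1))\varepsilon}{\vartheta}\Big)^2,$$

where $\rho_1=(1+o(1))\kappa^2$ and $0\le\rho'=O(\kappa^2)$, both independent of $W$. We can therefore choose $\vartheta=(2+o(1))\varepsilon/\Lambda$ so that $\rho_2=K^2$ exactly. Then $W=G_r-G_{r+2}+(2+o(1))\varepsilon$, which proves (b).

*Second main step.* Just before this step,

$$\bar s_2^\top B\bar s_2=\frac{\vartheta K^2}{h_1\rho_1}=(2+o(1))\Lambda,\qquad u^\top\bar s_2=-G_r+O(\varepsilon).$$

The left side of (3.5) is thus at most $-(1+o(1))\Lambda\varepsilon^2$. The right side is $-(1+o(1))\varepsilon^2$, so (3.5) holds.

*Third main step.* Put $R=V_3V_2$, and let $\hat H_1$ be the normalized inverse after the first main step. Since $y_3^\top s_2=0$, the final matrix is

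$$\hat H=R\hat H_1R^\top+K^{-2}\bar s_2\bar s_2^\top+\rho_3^{-1}\bar s_3\bar s_3^\top.\tag{4.6}$$

Because $e_1^\top s_3=0$, the range of $R$ is orthogonal to both $e_1$ and $a_3$. It therefore lies in $\operatorname{span}(e_3,e_4)$. Moreover,

$$R=\pi+O(\ell),\qquad R\bar s_1=O(\ell),\qquad RV_1=R-\frac{(R\bar s_1)y_1^\top}{\vartheta}=\pi+O(\Lambda\ell).$$

Before the first main step, $\|\hat H^{1/2}\|=O(\kappa)$ and $\|\pi\hat H^{1/2}\|=O(1)$. It follows that the nonzero block of $R\hat H_1R^\top$ is

$$N_{r+1}=N'_r+O(K\ell)=N'_r+O(\eta^{r+3}).$$

Taking determinants in (4.6) gives $\rho_3=\det N_{r+1}/K^2$. In the coordinates (4.1), equation (4.6) is thus (4.2) with $b_1=\lambda_2$ and $w_1=-\lambda_3$. Both satisfy the required bound, since $K|\lambda_i|=O(\eta^{r+3})\le\eta^{r+2}$. By (3.3), the final matrix is $B=(2+o(1))K^2\hat B$. This proves (c).

Just before the third step,

$$\bar s_3^\top B\bar s_3=\frac{W\rho_3}{h_2K^2}=O(\Lambda/K^4)=o(1),\qquad u^\top\bar s_3=-2\varepsilon.$$

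So (3.5) holds here too. Finally, the slope is zero after the third step. After each earlier step it is negative, because the first entry of the gradient dominates; see (4.5). $\square$

**4.3. Proof of Theorem 4.1.**

*Step 1: the rounds continue indefinitely.* Only (4.4) remains to be checked in the induction. By Lemmas 4.2(c) and 4.3(c), $(N_{r+1})_{12}=O(\eta^{r+2})$. The diagonal entries start at $1$ and are only interchanged and perturbed. The total perturbation is $O(\sum_{r\ge1}\eta^r)=O(\eta)$. Hence (4.4) holds in every round when $\eta$ is small. The resulting steps have finite total length.

*Step 2: the data can be interpolated.* We verify (2.2) for each objective, with $c$ and $C$ depending on $\eta$. The bound on $\|y^k\|$ follows from part (b) of the two lemmas and $\Lambda_r\le\eta^{-11}$.

In each round $r$ in which the objective follows, split

$$y_2=8\varepsilon_re_1+(W-8\varepsilon_r)e_1.$$

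We claim that the second part contributes nonnegatively to every $\Sigma^\pm(J)$. It suffices to show that the coordinate $x_1$ of round $r$ is smaller at all earlier iterates, and larger at all later ones, than at the midpoint of $s_2$.

In a round $t$ of the same parity as $r$, this coordinate is nondecreasing. It increases by $(1+o(1))\varepsilon_t$ on each of the first two main steps. In a round $t$ of the other parity, it varies by only $O(\ell_t\varepsilon_t)=o(\varepsilon_{t+1})$. The claim follows, so we may replace $y_2$ by $8\varepsilon_re_1$.

After this replacement, the matrix $(y_i^\top s_l)_{i,l=1}^3/\varepsilon_r^2$ equals, up to $o(1)$,

$$\begin{pmatrix}1&0&-1\\1&1&0\\-1&0&1\end{pmatrix}\ \text{for the leader},\qquad\begin{pmatrix}0&-2&-2\\8&8&0\\-2&0&2\end{pmatrix}\ \text{for the follower}.$$

The corresponding pairs $(\Sigma^+,\Sigma^-)/\varepsilon_r^2$ are as follows.

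| main steps | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|
| leader | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(1,2)$ | $(1,1)$ | $(\frac12,\frac32)$ |
| follower | $(0,0)$ | $(4,4)$ | $(1,1)$ | $(2,12)$ | $(5,5)$ | $(1,11)$ |

Let $J$ begin in round $r$, so that $\sum_J\|s^i\|=O(\varepsilon_r)$. The steps and modified gradient changes of all later rounds, together with those of the preliminary step, have total norm $o(\varepsilon_r)$. The table therefore gives $\Sigma^\pm(J)\ge\varepsilon_r^2/4$, except in two cases.

- If $J$ consists of the preliminary step, then $\Sigma^\pm(J)=h_0^2/2$.
- If $J$ consists of the follower's first main step, with or without the preliminary step, then Lemma 4.3(b) gives
$$\Sigma^\pm(J)=(1+o(1))\frac{\varepsilon_r^2}{\Lambda_r}+O\Big(\frac{\varepsilon_r^2}{\kappa_r^2}\Big)\ge\frac12\eta^{11}\varepsilon_r^2.$$
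The $O$ term comes from the preliminary step and is absent for $r=0$.

Thus (2.2) holds, and Lemma 2.2 provides $\phi_1$ and $\phi_2$.

*Step 3: the algorithm generates the sequence.* The directions are bounded. Replacing $\Phi(x)$ by $T^{-2}\Phi(Tx)$ divides them by $T$ and leaves the matrices unchanged. For large $T$, they all have norm less than $1$. By Lemmas 3.2 and 4.3(a), they solve (3.1).

Both slopes are nonpositive at the end of each step. Hence (2.3) gives, for $j=1,2$,

$$\phi_j(x^{k+1})-\phi_j(x^k)\le\tfrac12\alpha^kD(x^k,d^k)=\alpha^k\theta^k.\tag{4.7}$$

Under (A), every unit step is therefore accepted. Under (E), the leader's final slope is zero, so $D(x^{k+1},d^k)=0$. The step is exact, and (4.7) shows that it satisfies (W). Also $\theta^k\to0$, since $d^k\to0$.

Finally, $G_r\to1$, so the two gradients converge to $-e_1$ and $-e_3$ in the original coordinates, before division by $T$. Thus $\chi$ is positive at the limit. It is also positive at every iterate, because $D(x^k,d^k)<0$. Continuity of $\chi$ gives $\inf_k\chi(x^k)>0$. $\square$

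**Corollary 4.4** (Hyperbolic subproblem). *Fix affine constraints on $\mathbb R^4$, parameters $\delta_i\ge0$ and $\tau,\mu>0$, and one of the rules (A) and (E). There are strongly convex $f_1,f_2$ with Lipschitz gradients for which Algorithm 1 with SS-BFGS, applied to (2.1) from $x^0=0$, converges to a point that is not Pareto stationary for (2.1), while $\theta^k\to0$.*

*Proof.* Take the pair of Theorem 4.1, with $T$ chosen so that $x^1=\beta^\nu e_1$ for an integer $\nu\ge1$. By the description of round $0$, every iterate satisfies $x_1-x_2\le\beta^\nu$. Add a large multiple of $[x_1-x_2-\beta^\nu]_+^2$ to both functions. Values and gradients at the iterates are unchanged, and now $\phi_j(\beta^ie_1)>\phi_j(0)$ for $0\le i<\nu$.

Put $f_j=c\phi_j-\mathcal P$. For large $c$, these functions are strongly convex with Lipschitz gradients, and the subproblem is $c\Phi$. Both of its gradients at $0$ are large negative multiples of $e_1$, so $d^0=e_1$.

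Rule (E) gives the same $x^1$ as before. Rule (A) rejects $1,\dots,\beta^{\nu-1}$. It accepts $\beta^\nu$, by the inequality in (4.7) and $c_1\le\frac12$. By (3.3), all later matrices are $c$ times the former ones, so the later directions and steps are unchanged. $\square$

These objectives have compact level sets. Thus the bound on the matrices in [17, Proposition 5.3] does not follow from the other hypothesis made there. Moreover, a stopping test of the form $|\theta^k|\le\epsilon$ reports success on this run, although $\chi(x^k)$ stays bounded away from zero.

**Remark 4.5.** Smoothness does not restore an iteration bound in terms of the usual constants. Let $m$ and $M$ be the strong convexity and Lipschitz constants in Theorem 4.1, and fix any number of iterations. Mollify $\phi_1,\phi_2$, and restore their values and gradients at those finitely many iterates with small bump functions. The new functions are $C^\infty$, have Hessians between $\frac m2I$ and $2MI$, and reproduce those iterations.

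## 5. A PRACTICAL ALGORITHM

In the counterexample, the two matrices receive unrelated scaling factors. The repair is to give them the same one.

> **Algorithm 2.** Run Algorithm 1, using in (3.2) the common factor
> $$\gamma_1=\dots=\gamma_q=\gamma=\prod_{i=1}^q\Big(\frac{s^\top y_i}{s^\top B_is}\Big)^{1/q}.$$

For $q=1$ this is SS-BFGS. It needs no further evaluations or parameters, and it preserves every secant equation $B_j^+s=y_j$.

**Assumption 1.** Each $\phi_j$ is strictly convex with an $M$-Lipschitz gradient on $\mathbb R^n$, and the set $\{x:\Phi(x)\le\Phi(x^0)\}$ is bounded.

The examples of Section 4 satisfy this assumption. So does (2.1) for a multiobjective linear program, provided that the level set is bounded and the constraint normals span $\mathbb R^n$.

A run that stops does so at a Pareto optimal point, so we consider infinite runs. Define

$$\Gamma_k=\sum_{j=1}^q\frac{\|B_j^ks^k\|^2}{(s^k)^\top B_j^ks^k}.$$

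**Lemma 5.1.** *Under Assumption 1 and any of the rules (A), (W), (E), suppose that $(\Gamma_k)$ has a bounded subsequence. Then $(x^k)$ converges to a Pareto optimal point.*

*Proof.* Since $\|d\|\le1$, we have $\phi_j(x+\alpha d)\le\phi_j(x)+\alpha D+M\alpha^2/2$, where $D=D(x,d)\le\theta$.

- Under (A), $\alpha\ge\min\{1,2\beta(1-c_1)|\theta|/M\}$.
- Under (W), $\alpha\ge(1-c_2)|D|/M$.
- Under (E), $\alpha\ge|D|/M$, and every component decreases along the whole step. Each therefore decreases by at least $D^2/(2M)$.

In every case, boundedness of the level set gives $\theta^k\to0$.

The optimality conditions of (3.1) provide convex weights $\lambda_j$ and a multiplier $\nu\ge0$. With $u_\lambda=\sum_j\lambda_j\nabla\phi_j(x^k)$ and $B_\lambda=\sum_j\lambda_jB_j^k$, they give

$$u_\lambda+B_\lambda d+\nu d=0,\qquad|\theta^k|=\tfrac12d^\top B_\lambda d+\nu.$$

Moreover, $\|B_\lambda d\|^2\le\sum_j\lambda_j\|B_j^kd\|^2\le\Gamma_k\,d^\top B_\lambda d$. Hence

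$$\chi(x^k)\le\sqrt{2\Gamma_k|\theta^k|}+|\theta^k|.$$

Some accumulation point $x^*$ is therefore Pareto stationary. It is the unique minimizer of a convex combination of the $\phi_j$, and so it is Pareto optimal. Since $\Phi(x^k)$ is monotone, every accumulation point has the value $\Phi(x^*)$ and thus equals $x^*$. $\square$

The next proof extends the trace and determinant arguments of [9, 12] to all $q$ matrices at once.

**Theorem 5.2** (Convergence). *Under Assumption 1 and any of the rules (A), (W), (E), the iterates of Algorithm 2 converge to a Pareto optimal point of $\Phi$. The same holds for Algorithm 1 with unscaled BFGS.*

*Proof.* Let $\gamma^k$ be the common factor at iteration $k$, equal to $1$ for BFGS. Put $t_0=1$ and $t_{k+1}=t_k/\gamma^k$. For $k\ge1$, define

$$T_k=t_k\sum_j\Big(\operatorname{tr}B_j^k-\frac{\|y_j^{k-1}\|^2}{(s^{k-1})^\top y_j^{k-1}}\Big).$$

By (3.2), $T_k\ge0$. Convexity and the Lipschitz condition give $\|y_j\|^2\le Ms^\top y_j$. Consequently,

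$$T_{k+1}=t_k\Big(\sum_j\operatorname{tr}B_j^k-\Gamma_k\Big)\le T_k+t_k(qM-\Gamma_k).$$

Suppose that $\Gamma_k>2qM$ for all large $k$. Then $(T_k)$ is bounded and $\sum_kt_k<\infty$. For BFGS this is already a contradiction.

For Algorithm 2, the matrices $t_kB_j^k$ have bounded traces. By (3.4) and the choice of the geometric mean, $\prod_j\det(t_kB_j^k)$ does not depend on $k$. Their eigenvalues are therefore bounded away from zero. But the secant equation gives

$$(s^{k-1})^\top(t_kB_j^k)s^{k-1}\le t_kM\|s^{k-1}\|^2,$$

and $t_k\to0$. This is again a contradiction.

Thus $\Gamma_k\le2qM$ infinitely often, and Lemma 5.1 applies. $\square$

For separate scaling, the same argument can be applied to one matrix at a time. It shows that each summand of $\Gamma_k$ is at most $2M$ infinitely often. In the runs of Theorem 4.1, this eventually never happens for both objectives at the same iteration.

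Our last result shows that the regularity in Theorem 4.1 cannot be raised to Lipschitz Hessians.

**Proposition 5.3.** *Let each $\phi_j$ be strongly convex, with Lipschitz gradient and Lipschitz Hessian. Under (A), (W) or (E), every SS-BFGS run of finite total length converges to a Pareto optimal point.*

*Proof.* Fix $j$, and let $A_k$ be the mean Hessian of $\phi_j$ along $s^k$, so that $y^k=A_ks^k$. By (3.3) and the Cauchy–Schwarz inequality,

$$\operatorname{tr}(A_k^{-1}\hat B^{k+1})-\operatorname{tr}(A_k^{-1}\hat B^k)=\frac{s^\top\hat B^ks}{s^\top A_ks}-\frac{s^\top\hat B^kA_k^{-1}\hat B^ks}{s^\top\hat B^ks}\le0.$$

For some constant $C$, we also have $A_{k+1}^{-1}\preceq(1+C\|s^k\|+C\|s^{k+1}\|)A_k^{-1}$. Finite length therefore bounds $\hat B^k$, and $\det\hat B^k=1$ then bounds its inverse. The last identity in (3.3) bounds $B^k$. Hence $(\Gamma_k)$ is bounded, and Lemma 5.1 applies. $\square$

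## 6. CONCLUSION

We have shown that self-scaling BFGS can converge to a nonstationary point of a strongly convex hyperbolic subproblem with Lipschitz gradients. Two objectives and four variables suffice, under either the exact or the Armijo line search. Using the geometric mean of the scaling factors restores convergence under Assumption 1 and leaves the scalar method unchanged.

Three questions remain. We do not know whether the failure can occur in two or three variables, or with Lipschitz Hessians along a run of infinite length. In our examples the limited smoothness comes from the objectives, and it is open whether the term $[g_i]_+^2$ alone can cause the failure. Finally, we have not tested whether Algorithm 2 keeps the numerical advantage reported for SS-BFGS in [17].

## REFERENCES

1. Al-Baali, M. (1998). Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. *Comput. Optim. Appl.* **9**, 191–203.
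2. Asl, A. & Overton, M. L. (2018). Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292.
3. Dai, Y.-H. (2002). Convergence properties of the BFGS algorithm. *SIAM J. Optim.* **13**, 693–701.
4. Fliege, J. & Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **51**, 479–494.
5. Liu, B., Wang, Z., Wen, Z., Zhang, L. & Yuan, Y. (2026). On the nonconvergence of the DFP method. arXiv:2608.21708.
6. Lucambio Pérez, L. R. & Prudente, L. F. (2018). Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.* **28**, 2690–2720.
7. Mascarenhas, W. F. (2013). The divergence of the BFGS and Gauss Newton methods. arXiv:1309.7922.
8. Morovati, V., Basirzadeh, H. & Pourkarimi, L. (2018). Quasi-Newton methods for multiobjective optimization problems. *4OR* **16**, 261–294.
9. Nocedal, J. & Yuan, Y. (1993). Analysis of a self-scaling quasi-Newton method. *Math. Program.* **61**, 19–37.
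10. Oren, S. S. & Luenberger, D. G. (1974). Self-scaling variable metric (SSVM) algorithms, Part I. *Management Sci.* **20**, 845–862.
11. Povalej, Ž. (2014). Quasi-Newton's method for multiobjective optimization. *J. Comput. Appl. Math.* **255**, 765–777.
12. Powell, M. J. D. (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM-AMS Proc.* **9**, 53–72.
13. Prudente, L. F. & Souza, D. R. (2022). A quasi-Newton method with Wolfe line searches for multiobjective optimization. *J. Optim. Theory Appl.* **194**, 1107–1140.
14. Prudente, L. F. & Souza, D. R. (2024). Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429.
15. Qu, S., Goh, M. & Chan, F. (2011). Quasi-Newton methods for solving multiobjective optimization. *Oper. Res. Lett.* **39**, 397–399.
16. Taylor, A. B., Hendrickx, J. M. & Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307–345.
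17. Tougma, A., Kaboré, A. & Somé, K. (2024). Hyperbolic augmented Lagrangian algorithm for multiobjective optimization problems.
18. Xavier, A. E. (2001). Hyperbolic penalty: a new method for nonlinear programming with inequalities. *Int. Trans. Oper. Res.* **8**, 659–671.
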